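# Polynomial-Time Termination with a Stronger Bound for Multi-Depot Vehicle Scheduling with Dedicated Recovery Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uçar, Birbil and Muter protect a multi-depot vehicle schedule against delays and extra trips by planning, for each disruption, two routes that can be swapped. Their main theorem is a termination condition for a column-and-row generation algorithm that bounds this problem from below. We improve it in the same setting, where costs are additive over arcs and a route serves at most one disruption. We show that a condition on single pairs of routes certifies a valid lower bound, and we give an algorithm that reaches this condition in strongly polynomial time. Its bound comes from a tighter relaxation and is at least every value at which the earlier condition holds. On a family of instances with $n$ trips it is exact, whereas the earlier condition needs $2^{n-3}-1$ columns and gives a bound smaller by that factor. We also show that the earlier condition does not imply optimality for the original linear relaxation, whose value is #P-hard to compute. A polynomial-size strengthening of our bound is exact for one depot and one disruption. For any other fixed positive numbers of depots and disruptions, and general nonnegative costs, no polynomial-time bound has a finite worst-case ratio unless P = NP.

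**Keywords:** multi-depot vehicle scheduling; robust planning; column-and-row generation; termination condition

## 1. Introduction

A bus operator fixes its vehicle schedule before it knows which trips will run late and which extra trips will be requested. When the likely disruptions can be listed in advance, the schedule can be prepared for them. Uçar et al. (2017) do this for the multi-depot vehicle scheduling problem (MDVSP). For each disruption, they require two planned routes that absorb it by exchanging their remaining trips.

Their model has a variable for every route and three linking constraints for every swappable pair, so its linear programming (LP) relaxation is treated by generating columns and rows together. Their main result, Theorem 4.1 of that paper, is a termination condition that prices a route together with all of its profitable partners. We call it the *star condition*. They test it by enumerating routes and solving an integer program. Because this is expensive, their experiments use a heuristic that prices one pair at a time, for which no lower-bound guarantee is given.

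We show that efficiency and a valid bound can be obtained together, and that the bound becomes stronger in the process. We keep their convention that a route serves at most one disruption. Our contributions are the following.

- ◇ We prove that a *pair condition* certifies a valid lower bound. The star condition implies it once a redundant family of rows is dropped. In particular, the final LP value of the heuristic of Uçar et al. is a valid bound (Theorem 4.1(i)).
- ◇ We give a column-and-row generation algorithm that reaches the pair condition in strongly polynomial time. Its bound is at least every value at which the star condition holds (Theorem 4.1).
- ◇ We strengthen the bound so that it is exact for one depot and one disruption. In every other case, even deciding whether the optimum is zero is NP-hard (Theorem 4.2).
- ◇ We show that the gain can be exponential in both the number of columns and the bound (Proposition 5.2). For fleet-size minimization with transitive compatibility, our bound is within a factor 2 of the optimum, while the original relaxation can lose a factor approaching twice the number of disruptions (Proposition 5.3).

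We certify optimality for a tighter relaxation than the original one, for two reasons. The claim that the star condition implies optimality for the original relaxation fails on six trips (Proposition 5.1). Moreover, computing the value of that relaxation is #P-hard (Proposition 5.2).

## 2. Related Literature

The MDVSP is NP-hard (Bertossi et al. 1987), and column generation is a standard way to bound it (Ribeiro and Soumis 1994). Swaps were built into crew schedules by Shebalov and Klabjan (2006) and Tekiner et al. (2009). Muter et al. (2013b) treat the latter model heuristically.

Muter et al. (2013a) give a general algorithm for LPs with column-dependent rows, which is revisited by Muter et al. (2018) and Spliet (2024). The closest work to ours is Uçar et al. (2017), whose condition is designed to stop earlier than the general one. Pricing single pairs is their heuristic idea; we prove what it certifies. We are not aware of an earlier polynomial-time bound that dominates their relaxation.

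We use several known tools. Taking pairs of routes as columns is a Dantzig–Wolfe reformulation, and its aggregated linking rows are in the spirit of Adams and Sherali (1986). Representing two disjoint paths of an acyclic graph by one path through pairs of nodes is due to Perl and Shiloach (1978); see also Fortune et al. (1980). Generating the rows and columns of an extended formulation from subproblem solutions follows Sadykov and Vanderbeck (2013); Yamin et al. (2026) give a recent account. Section 4.4 uses the disjunctive formulation of Balas (1998).

Tellache and Baldacci (2025) prove hardness for another constrained path partition problem on acyclic graphs. Our reduction borrows permutation programs from Barrington (1989) and the reversal of a computation from Bennett (1973).

## 3. Multi-Depot Vehicle Scheduling Problem with Disruptions

The trips $T=\{1,\dots,n\}$ have positive durations and are numbered by start time. The set $A^C$ contains the pairs $(i,j)$ such that one vehicle can operate $j$ after $i$, so $i<j$ for these pairs. Depot $d\in D$ has $C^d$ vehicles. Its graph $G^d$ has source $0$, sink $n+1$, the arcs $A^C$, and the *depot arcs* $(0,t)$ and $(t,n+1)$ for $t\in T$. Each of these $m=|A^C|+2n$ arcs has a rational cost.

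A *route* is a source–sink path in some $G^d$, and $R$ is the set of routes. The cost $c_r$ of route $r$ is the sum of its arc costs. The indicators $a_{tr}$ and $b_{rd}$ record whether $r$ covers trip $t$ and whether it belongs to depot $d$.

Let $K\ne\emptyset$ be the set of disruptions. For $k\in K$, the set $Q^k$ contains the *quadruples* $(p_1,p_2,s_1,s_2)$ of distinct trips with two properties:

1. The pairs $(p_1,p_2)$, $(s_1,s_2)$ and $(s_1,p_2)$ belong to $A^C$.
2. A vehicle can operate $p_1$, absorb $k$, and then operate $s_2$. For an extra trip, absorbing $k$ means operating it. For a delay, $p_1$ must be the delayed trip.

Every quadruple therefore satisfies

$$\max\{p_1,s_1\}<\min\{p_2,s_2\}.\tag{1}$$

An ordered pair $(r,q)$ is a *recovery solution* for $k$ if the two routes have the same depot, share no trip, and contain $(p_1,p_2)$ and $(s_1,s_2)$, respectively, for some quadruple in $Q^k$. These pairs form the set $P(k)$.

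A route that has been swapped once may be unable to recover a second disruption. Uçar et al. (2017, Section 4.1) therefore use distinct copies of a route for distinct disruptions, and they derive their theorem under this convention. With the copies written as $y_r^k$, their model is

$$
\begin{aligned}
\textbf{(RMDVSP)}\quad \min\ & \sum_{k\in K}\sum_{r\in R}c_ry_r^k &&&&(2)\\
\text{s.t. }& \sum_{k\in K}\sum_{r\in R}a_{tr}y_r^k=1, && t\in T, &&(3)\\
& \sum_{k\in K}\sum_{r\in R}b_{rd}y_r^k\le C^d, && d\in D, &&(4)\\
& \sum_{(r,q)\in P(k)}x^k_{(r,q)}\ge1, && k\in K, &&(5)\\
& y_r^k-x^k_{(r,q)}\ge0,\quad y_q^k-x^k_{(r,q)}\ge0, && (r,q)\in P(k),\ k\in K, &&(6)\\
& y_r^k+y_q^k-x^k_{(r,q)}\le1, && (r,q)\in P(k),\ k\in K, &&(7)
\end{aligned}
$$

with binary variables. We call (3), (4) and (5) the trip, depot and recovery rows. Let $Z_{IP}$ be the optimal value, and let $Z_{LP}$ be the value with nonnegative variables. An infeasible problem has value $+\infty$.

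By (3), every $y_r^k$ is at most one. Hence the choice

$$x^k_{(r,q)}=\min\{y_r^k,y_q^k\}\tag{8}$$

satisfies (6) and (7) and maximizes the left side of (5). In particular, deleting (7) does not change the value. When we specify only $y$, the choice (8) is understood.

## 4. Proposed Solution Methodology

We first state the two termination conditions. We then represent the recovery solutions as paths in a network of polynomial size, and generate the rows and columns of that network.

### 4.1. Simultaneous Column-and-Row Generation

The *short restricted master problem* (SRMP) of Uçar et al. is the LP relaxation restricted to some of the copies. It contains the $x$-variables and linking rows of the set $\bar P(k)$ of pairs whose two $k$-copies are present.

Consider a feasible SRMP with value $\bar Z$ and an optimal dual solution. The multipliers are $u$ for (3), $v\le0$ for (4), $z\ge0$ for (5), $\gamma^1,\gamma^2\ge0$ for (6), and $\gamma^3\le0$ for (7). Put

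$$\tilde c_r=c_r-\sum_{t\in T}a_{tr}u_t-\sum_{d\in D}b_{rd}v_d .$$

Let $\bar c_r^k$ be the reduced cost of $y_r^k$ in the SRMP, with $\bar c_r^k=\tilde c_r$ if the copy is absent.

For an absent copy $y_r^k$, let $\mathcal F_r^k$ contain the pairs $(r,q)$ and $(q,r)$ of $P(k)$ with $\bar c_q^k<z_k$. Let $S_r^k$ be the set of these routes $q$. The star condition of Uçar et al. is

$$\bar c_r^k+\sum_{q\in S_r^k}\bar c_q^k-|\mathcal F_r^k|\,z_k\ge0\qquad\text{for every absent copy }y_r^k.\tag{S}$$

The pair condition is

$$\tilde c_r\ge0\quad(r\in R),\qquad \tilde c_r+\tilde c_q\ge z_k\quad\big((r,q)\in P(k),\ k\in K\big).\tag{P}$$

For $v\le0$ and $z\ge0$, condition (P) is exactly dual feasibility for the following *pair master problem*:

$$
\begin{aligned}
\textbf{(PM)}\quad\min\ &\sum_{r\in R}c_r\xi_r+\sum_{k\in K}\sum_{(r,q)\in P(k)}(c_r+c_q)\,w^k_{(r,q)}\\
\text{s.t. }&\sum_{r\in R}a_{tr}\xi_r+\sum_{k\in K}\sum_{(r,q)\in P(k)}(a_{tr}+a_{tq})\,w^k_{(r,q)}=1,&&t\in T,\\
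&\sum_{r\in R}b_{rd}\xi_r+\sum_{k\in K}\sum_{(r,q)\in P(k)}(b_{rd}+b_{qd})\,w^k_{(r,q)}\le C^d,&&d\in D,\\
&\sum_{(r,q)\in P(k)}w^k_{(r,q)}\ge1,&&k\in K,\\
&\xi,w\ge0 .
\end{aligned}
$$

Let $Z_P$ be its value. In (6), the same small weight on a route can support every pair that contains it. In (PM), each pair pays for its own two routes.

### 4.2. Generation of the Recovery Solutions

For $k\in K$ and $d\in D$, we build a network $H^{k,d}$ whose nodes record the positions of two vehicles. Its source is $[0,0]$ and its sink is $\langle n+1,n+1\rangle$. Its $2n(n+1)$ internal nodes are

- the *forward* nodes $[i,j]$, with distinct $i,j\in T\cup\{0\}$;
- the *backward* nodes $\langle i,j\rangle$, with distinct $i,j\in T\cup\{n+1\}$.

Each arc *carries* one or two arcs of $G^d$. The following arcs are included whenever both of their ends are nodes.

1. For an arc $(i,h)$ of $G^d$ with $h\in T$, and for $j<h$, include $[i,j]\to[h,j]$ and $[j,i]\to[j,h]$. Both carry $(i,h)$.
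2. For $(p_1,p_2,s_1,s_2)\in Q^k$, include the *swap arc* $[p_1,s_1]\to\langle p_2,s_2\rangle$. It carries $(p_1,p_2)$ and $(s_1,s_2)$.
3. For an arc $(i,h)$ of $G^d$ with $i\in T$, and for $j>i$, include $\langle i,j\rangle\to\langle h,j\rangle$ and $\langle j,i\rangle\to\langle j,h\rangle$. Both carry $(i,h)$.

There are $O(nm)$ arcs of types 1 and 3, and they do not depend on $k$.

**Lemma 4.1** *The network $H^{k,d}$ is acyclic. Every source–sink path has exactly one swap arc, and its two coordinates trace a pair $(r,q)\in P(k)$ of depot $d$. Every such pair is traced by some source–sink path.*

Proof. See Appendix A. □

We now define the *network master problem* (NM). It has a nonnegative flow variable on every arc of every $G^d$ and every $H^{k,d}$, where an arc of $G^d$ carries itself. It has a conservation row at every internal node, together with the three families of rows of (PM). The data of an arc are as follows:

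- its cost is the total cost of the arcs it carries;
- its coefficient in trip row $t$ is the number of carried arcs that enter $t$;
- its coefficient in depot row $d$ is the number of carried arcs that leave the source of $G^d$;
- its coefficient in recovery row $k$ is one if it is a swap arc for $k$, and zero otherwise.

By Lemma 4.1, summing these data along a source–sink path gives a column of (PM), and every column arises in this way. Flows in acyclic networks decompose into paths, so (NM) and (PM) are equivalent.

### 4.3. Termination of the Algorithm

The algorithm maintains a set of *active* nodes, initially the sources and sinks. The restricted problem contains the trip, depot and recovery rows, the conservation rows of active internal nodes, and all arcs with two active ends.

1. Solve the restricted problem and obtain optimal multipliers $(u,v,z)$.
2. If (P) holds, stop.
3. Otherwise, take a path representing a route or pair that violates (P). Activate its nodes and return to Step 1.

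Feasibility is obtained by a first phase. In this phase all arc costs are zero, and each trip row and recovery row has an artificial variable of cost one. When the value reaches zero, we delete the artificial variables, restore the costs and keep the active nodes.

**Theorem 4.1** *The following hold for every instance of (RMDVSP) as defined in Section 3.*

*(i) We have $Z_{LP}\le Z_P\le Z_{IP}$. If an optimal dual solution of a feasible SRMP satisfies (P) or (S), then*

$$Z_{LP}\le\bar Z\le Z_P\le Z_{IP}.$$

*If $\gamma^3=0$, in particular if the rows (7) are deleted, then (S) implies (P).*

*(ii) Condition (P) can be tested, and a violating route or pair found, with*

$$O\Big(|D|\Big(nm+|K|+\sum_{k\in K}|Q^k|\Big)\Big)$$

*arithmetic operations.*

*(iii) Over both phases, the algorithm executes Step 3 at most $|D|n+2|K||D|n(n+1)$ times. It either proves that (PM), and hence (RMDVSP), is infeasible, or returns an optimal solution of (PM). It can be implemented in strongly polynomial time.*

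Proof. See Appendix B. □

The heuristic of Uçar et al. stops when no $\tilde c_r$ is negative and, for each depot and each quadruple in $Q^k$, the cheapest routes through its two arcs have total $\tilde c$-cost at least $z_k$. This implies (P), whether or not those two routes are disjoint. By part (i), the final SRMP value of that heuristic is a valid lower bound.

### 4.4. Strengthening the Bound

Let $X$ be the arc-flow polytope of the MDVSP without disruptions. It consists of the families $f=(f^d)_{d\in D}$ of nonnegative source–sink flows in the graphs $G^d$ such that $f^d$ has value at most $C^d$ and each trip receives total flow one. For a quadruple $o=(p_1,p_2,s_1,s_2)$, let $X(d,o)$ be the face of $X$ on which $f^d_{(p_1,p_2)}=f^d_{(s_1,s_2)}=1$.

For a solution of (NM), let $f^d_a$ be the total flow on the arcs that carry arc $a$ of $G^d$. Let $Z_H$ be the value of (NM) with the additional requirements

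$$f\in\operatorname{conv}\bigcup_{d\in D,\ o\in Q^k}X(d,o),\qquad k\in K.\tag{9}$$

**Theorem 4.2** *(i) The value $Z_H$ is computable in polynomial time and satisfies $Z_P\le Z_H\le Z_{IP}$. If $|D|=|K|=1$, then $Z_H=Z_{IP}$.*

*(ii) Fix positive integers $|D|$ and $|K|$, not both equal to one. Deciding whether $Z_{IP}=0$ is NP-hard, even for feasible instances with arc costs in $\{0,1\}$, zero relocation times and only delays.*

Proof. See Appendix C. □

A lower bound within any finite factor of $Z_{IP}$ decides whether $Z_{IP}=0$. So, unless P = NP, the case in which $Z_H$ is exact is the only one in which a polynomial-time bound can have a finite worst-case ratio for general nonnegative costs.

## 5. Worst-Case Comparisons

We compare the bounds on explicit instances. The proofs are in Appendix D. The first result shows that the conclusion of the earlier theorem does not hold as stated.

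**Proposition 5.1** *There is an instance with one depot, one disruption and six trips, and an SRMP with $\bar Z=1$, such that every optimal dual solution satisfies (S) while $Z_{LP}\le5/6$.*

The argument of Uçar et al. follows the pivots associated with one route and its partners. In our example, the improvement comes from several absent routes that pair with one another. Theorem 4.1(i) shows that the value at which their algorithm stops is nevertheless a valid lower bound.

**Proposition 5.2** *Consider instances with one depot, one delay and zero relocation times.*

*(i) For every $n\ge4$, there is such an instance with $n$ trips and $Z_P=Z_{IP}=1$ for which every feasible SRMP satisfying (S) has at least $2^{n-3}-1$ route columns and value $1/(2^{n-3}-1)$.*

*(ii) Computing $Z_{LP}$ on such instances is #P-hard under Turing reductions.*

Next we consider minimizing the number of vehicles. The transitivity assumption below holds whenever travel times obey the triangle inequality.

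**Proposition 5.3** *Suppose that every route costs one and $A^C$ is transitive. Then every feasible instance satisfies $Z_{IP}\le2Z_P$. For each value of $|K|$, the supremum of $Z_{IP}/Z_{LP}$ over these instances is at least $2|K|$.*

Finally, the convention on copies cannot simply be removed from Theorem 4.1.

**Proposition 5.4** *Modify (RMDVSP) so that one variable $y_r$ serves all disruptions. If relocation times are arbitrary, it is NP-hard to compute a number between the LP value and the integer optimum of this model, even with two depots.*

## 6. Conclusions

When each route serves at most one disruption, pricing single pairs certifies a valid lower bound for the robust MDVSP. On the network formulation, this condition is reached in strongly polynomial time. The resulting bound is never below a value certified by the star condition, and it can be exponentially larger. Our results are theoretical. The practical running time of the algorithm, and its use within branch-and-bound, remain to be tested.

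## Appendix A. Proof of Lemma 4.1

The sum of the two coordinates increases along every arc, so the network is acyclic. Only swap arcs lead from the forward part to the backward part, and no arc leads back. A source–sink path therefore has exactly one swap arc. Its coordinates trace routes $r$ and $q$ of depot $d$ that contain the two arcs of the corresponding quadruple.

An arc of type 1 enters a trip larger than both current coordinates. Hence the trips entered before the swap are distinct and at most $\max\{p_1,s_1\}$. An arc of type 3 leaves a trip smaller than both new coordinates. Hence the trips left after the swap are distinct and at least $\min\{p_2,s_2\}$. Every trip visit of either route belongs to one of these two lists. By (1), the routes are disjoint, so $(r,q)\in P(k)$.

Conversely, take $(r,q)\in P(k)$ of depot $d$ and a quadruple that witnesses it. Enter the trips of $r$ up to $p_1$ and those of $q$ up to $s_1$ in increasing order. This gives a path from $[0,0]$ to $[p_1,s_1]$. Take the swap arc, and then repeatedly advance the smaller coordinate along its route. Since the routes are disjoint, the coordinates differ until both equal $n+1$. □

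## Appendix B. Proof of Theorem 4.1

**Part (i).** Given a solution of (RMDVSP), choose one selected pair for each $k$. By (3), these pairs use $2|K|$ distinct routes. Set $w=1$ on the chosen pairs and $\xi=1$ on the other selected routes. This proves $Z_P\le Z_{IP}$.

Given a solution $(\xi,w)$ of (PM), define

$$y_r^k=\frac{\xi_r}{|K|}+\sum_{q:(r,q)\in P(k)}w^k_{(r,q)}+\sum_{q:(q,r)\in P(k)}w^k_{(q,r)}.\tag{B.1}$$

This vector has the same cost and satisfies (3) and (4). Since $\min\{y_r^k,y_q^k\}\ge w^k_{(r,q)}$, the choice (8) satisfies (5). Hence $Z_{LP}\le Z_P$.

An SRMP solution extended by zeros satisfies the missing linking rows, because $y\le1$ and every missing pair has an absent copy. Hence $Z_{LP}\le\bar Z$.

Suppose that (P) holds. Then $(u,v,z)$ is dual feasible for (PM), so

$$Z_P\ge\sum_tu_t+\sum_dC^dv_d+\sum_kz_k=\bar Z-\sum\gamma^3\ge\bar Z .$$

Suppose instead that (S) holds. Since $|\mathcal F_r^k|\ge|S_r^k|$ and $z_k\ge0$, every absent copy satisfies

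$$\bar c_r^k\ge\sum_{q\in S_r^k}(z_k-\bar c_q^k).$$

Each term on the right is positive, and partners outside $S_r^k$ have $z_k-\bar c_q^k\le0$. Present copies have nonnegative reduced cost by optimality. Therefore

$$\bar c_r^k\ge0\ \text{ for all }r,k,\qquad \bar c_r^k+\bar c_q^k\ge z_k\ \text{ for }(r,q)\in P(k)\setminus\bar P(k).\tag{B.2}$$

Now let $y\ge0$ be any vector on all the copies that satisfies (3) and (4), and define $x$ by (8) on the sets $\bar P(k)$. Write each cost coefficient as its reduced cost plus its column weighted by the SRMP multipliers. The $x$-variables have nonnegative reduced costs. The rows (3), (4), (6) and (7) of the SRMP are satisfied, so in each of them the multiplier times the left side is at least the multiplier times the right side. The dual objective equals $\bar Z$, and we obtain

$$\sum_{k,r}c_ry_r^k\ \ge\ \bar Z+\sum_{k,r}\bar c_r^ky_r^k-\sum_kz_k\Big(1-\sum_{(r,q)\in\bar P(k)}\min\{y_r^k,y_q^k\}\Big).\tag{B.3}$$

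Apply this to the vector (B.1). For each $k$, the expression in parentheses is at most $\sum_{P(k)\setminus\bar P(k)}w^k_{(r,q)}$. By (B.2),

$$\sum_r\bar c_r^ky_r^k\ \ge\sum_{P(k)\setminus\bar P(k)}(\bar c_r^k+\bar c_q^k)\,w^k_{(r,q)}\ \ge\ z_k\sum_{P(k)\setminus\bar P(k)}w^k_{(r,q)} .$$

Thus every solution of (PM) costs at least $\bar Z$.

Finally, suppose that (S) holds and $\gamma^3=0$. Then $\tilde c_r$ equals $\bar c_r^k$ plus the nonnegative multipliers of the SRMP rows (6) that contain $y_r^k$. So (B.2) gives (P) for single routes and for missing pairs. For a present pair, the dual constraint of its $x$-variable gives $\tilde c_r+\tilde c_q\ge\gamma^1+\gamma^2\ge z_k$, where $\gamma^1,\gamma^2$ are the multipliers of that pair.

**Part (ii).** Give arc $(i,j)$ of $G^d$ a length equal to its cost, less $u_j$ if $j\in T$, and less $v_d$ if $i=0$. Route $r$ then has length $\tilde c_r$, so one acyclic shortest path computation per depot tests the first half of (P).

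Give each arc of $H^{k,d}$ the total length of the arcs it carries. For each depot, compute the distances from the source to all forward nodes and from all backward nodes to the sink. This takes $O(nm)$ operations and serves every $k$. The shortest path through a given swap arc is then evaluated in constant time. By Lemma 4.1, the minimum over the depots and the swap arcs for $k$ is $\min_{P(k)}(\tilde c_r+\tilde c_q)$. Stored pointers recover a minimizing path.

**Part (iii).** Suppose that all nodes of a source–sink path are active. Its arcs are then columns of the restricted problem and have nonnegative reduced costs. In their sum the conservation multipliers cancel, leaving $\tilde c_r$ for a route and $\tilde c_r+\tilde c_q-z_k$ for a pair. Hence a violating path has an inactive node. Each execution of Step 3 therefore activates at least one of the $|D|n+2|K||D|n(n+1)$ internal nodes.

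Conservation rows have right side zero, so the restricted value is $\sum_tu_t+\sum_dC^dv_d+\sum_kz_k$. If (P) holds in the first phase at a positive value, weak duality for (PM) with zero costs shows that (PM) is infeasible. If (P) holds in the second phase, weak duality shows that the restricted value is at most $Z_P$. The restricted flow decomposes into a solution of (PM) of that value, which is thus optimal.

All restricted problems have polynomial dimensions and matrix entries in $\{0,\pm1\}$. Tardos (1986) solves LPs with such matrices in strongly polynomial time, for arbitrary costs and right sides. Applying her algorithm to each restricted problem and its dual completes the proof. □

## Appendix C. Proof of Theorem 4.2

**Part (i).** Let the systems $A_if\le b_i$ be such that $A_if\le0$ implies $f=0$. By Balas (1998), the convex hull of the union of their solution sets is the projection of

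$$f=\sum_if_i,\qquad A_if_i\le\lambda_ib_i,\qquad\sum_i\lambda_i=1,\qquad\lambda\ge0 .$$

The systems defining $X(d,o)$ have this property, since a flow that enters no trip is zero. For each $k$ there are at most $|D|n^4$ of them. Hence $Z_H$ is the value of an LP of polynomial size. The solution of (NM) obtained from a feasible schedule satisfies (9), so $Z_P\le Z_H\le Z_{IP}$.

Let $|D|=|K|=1$. After splitting the trip nodes, $X$ is a network flow polytope with integer data. Every vertex of a face $X(d,o)$ is therefore a schedule that uses both arcs of $o$. By (1), no route contains both arcs, so this schedule contains a recovery solution. Any $f$ satisfying (9) is a convex combination of such schedules and costs at least $Z_{IP}$.

**Part (ii).** We reduce from 3-SAT. Let $\varphi$ have clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$.

*A permutation program.* Take tracks $0$ and $*$, and three tracks $j1,j2,j3$ for each clause $j$. A gate $(\alpha,\beta;\ell)$ exchanges tracks $\alpha$ and $\beta$ exactly when the literal $\ell$ is false. Let $\Sigma$ be the concatenation, over all clauses, of

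$$(0,j1;\ell_{j1}),\ (j1,j2;\ell_{j2}),\ (j2,j3;\ell_{j3}),\ (j1,j2;\ell_{j2}),\ (0,j1;\ell_{j1}).$$

A token that enters these five gates on track $0$ leaves on track $0$ if the clause is true. Otherwise it leaves on track $j3$, which no later gate of $\Sigma$ touches.

The program consists of $\Sigma$, an unconditional exchange of $0$ and $*$, and $\Sigma$ in reverse order. If the assignment satisfies $\varphi$, a token starting on track $0$ ends on track $*$. Otherwise the middle exchange does not move it, and it ends on track $0$.

*Trips and arcs.* We declare some arcs *free*. They cost zero, all other arcs cost one, and free depot arcs belong to depot 1. Begin each track with one trip, which is its *current end* and has a free arc from the depot.

For a gate whose tracks have current ends $i_1,i_2$, create trips $h,o_1,o_2$ and the free arcs

$$(i_1,h),\quad(h,o_1),\quad(i_2,o_2),\quad(i_1,o_2),\quad(i_2,o_1).$$

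If the literal is positive, $o_1$ and $o_2$ replace $i_1$ and $i_2$ as current ends, respectively. If it is negative, they replace $i_2$ and $i_1$, respectively. The unconditional exchange only interchanges the current ends of tracks $0$ and $*$.

For each variable, join the $h$-trips of its gates in order of creation by free *control arcs*, including one from the depot to the first and one from the last to the depot. Let $a$ be the initial trip and $b$ the final end of track $0$. Add a trip $b'$ and the free arc $(b,b')$. Give $b'$ and the final ends of the other tracks free arcs to the depot.

*Schedules of cost zero.* In such a schedule, trip $i_1$ of a gate is followed by $h$ or by $o_2$.

- If it is followed by $h$, then $o_2$ must be preceded by $i_2$, and so $o_1$ must be preceded by $h$. The gate is *straight*, and no control arc at $h$ is used.
- If it is followed by $o_2$, then $i_2$ must be followed by $o_1$. The gate is *crossed*, and both control arcs at $h$ are used.

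Consecutive gates of a variable share a control arc, so all gates of that variable are in the same state. Conversely, any choice of one state per variable covers all trips with free arcs. Read "crossed" as "false". The routes along the tracks then execute the program. The route from $a$ ends on track $*$ if the assignment satisfies $\varphi$, and it contains $b$ otherwise.

*Disruptions.* First let $|K|\ge2$. Add $|K|-2$ *auxiliary* routes and $|K|$ *reserve* routes, each consisting of two new trips and free arcs. Schedule all trips consecutively at one location, in order of creation, except that the first trips of the reserve routes come before all others and their second trips come after all others. Give every depot $n$ vehicles.

The disruptions are delays of $a$, of $b$, and of the first trips of the auxiliary routes. Each delay lasts until the earliest second trip of a reserve route starts. A route in which a delayed trip has a successor forms a recovery solution with any disjoint reserve route of the same depot. The instance is feasible: put each delayed trip on its own two-trip route, use the reserve routes, and cover the other trips singly.

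The primary route for a delay must contain the delayed trip, and a route serves only one disruption. A schedule of cost zero is therefore feasible exactly when $a$ and $b$ lie on different routes. Hence $Z_{IP}=0$ exactly when $\varphi$ is satisfiable.

Now let $|K|=1$ and $|D|\ge2$. Keep only the delay of $b$ and one reserve route. Transfer two free depot arcs from depot 1 to depot 2: the arc into $a$ and the arc out of the final end of track $*$. In a schedule of cost zero, the route from $a$ must then end on track $*$, so $\varphi$ is satisfied. Conversely, a satisfying assignment gives a schedule of cost zero in which the route through $b$ belongs to depot 1 and pairs with the reserve route. □

## Appendix D. Proofs for Section 5

In the examples for Propositions 5.1–5.3, there is one depot with $n+1$ vehicles, and relocation times are zero. The depot row is never tight, since (3) bounds the total route weight by $n$.

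**Proof of Proposition 5.1.** Three trips run during $[0,1]$ and three during $[2,3]$. The extra trip runs during $[1,2]$. Depot arcs cost zero. Among the nine two-trip routes, two disjoint routes $r_0,q_0$ cost one each and the other seven cost four each. The recovery solutions are the 36 ordered pairs of disjoint two-trip routes.

Let the SRMP contain $r_0$, $q_0$ and the six single-trip routes. Its optimum has $y_{r_0}=y_{q_0}=1/2$ and value one. All eight routes have positive weight, and the rows (7) are slack. Complementary slackness gives $v=0$, $u=0$, $\gamma^3=0$ and $\bar c_{r_0}=\bar c_{q_0}=0$. Strong duality gives $z=1$.

Every absent route $r$ has $\bar c_r=4$. Thus $S_r\subseteq\{r_0,q_0\}$ and $|\mathcal F_r|\le4$, so (S) holds. However, weight $1/36$ on each two-trip route and $11/12$ on each single-trip route is feasible for the LP relaxation. Its cost is $(2+28)/36=5/6$. □

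**Proof of Proposition 5.2.** Let $N=n-3$, and take integers $\omega_1,\dots,\omega_N\ge0$ and $B\ge1$. The trips are

$$p=[0,1],\qquad s=[0,2],\qquad p'=[2,N+3],\qquad t_i=[i+2,i+3]\quad(1\le i\le N).$$

The disruption delays the end of $p$ until time 3. The arc $(p,p')$ costs $B$, each arc $(p,t_i)$ costs $M=2^n(B+\omega_1+1)$, and every other arc from a trip into $t_i$ costs $\omega_i$. The remaining arcs cost zero.

The primary route of a recovery solution is either $r_0=(p,p')$ or an *expensive* route containing an arc $(p,t_i)$. The partners of $r_0$ are the routes $q_S$ consisting of $s$ and the trips $t_i$ with $i\in S$, for nonempty $S\subseteq\{1,\dots,N\}$. Route $q_S$ costs $\omega(S)=\sum_{i\in S}\omega_i$.

*Claim.* Let $0\le\theta\le B+\omega_1$, and let the family $\mathcal S$ satisfy $\sum_{S\in\mathcal S}(\theta-\omega(S))^+\le B$. Then every LP solution that uses $q_S$ only for $S\in\mathcal S$ costs at least $\theta$.

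Indeed, (6) gives

$$\theta x_{(r_0,q_S)}\le(\theta-\omega(S))^+y_{r_0}+\omega(S)\,y_{q_S}.$$

An expensive route $r$ has fewer than $2^n$ partners, so $\theta\sum_qx_{(r,q)}\le My_r$. Summing over $S\in\mathcal S$ and over the expensive routes, and using (5), proves the claim.

Define $g(\theta)=\sum_{S\ne\emptyset}(\theta-\omega(S))^+$. This function is continuous, nondecreasing, and strictly increasing where it is positive. The equation $g(\theta^*)=B$ has a unique solution, and $0<\theta^*\le B+\omega_1$. The claim gives $Z_{LP}\ge\theta^*$.

For the converse, let $\mathcal S^*=\{S\ne\emptyset:\omega(S)<\theta^*\}$. Put weight $1/|\mathcal S^*|$ on $r_0$ and on each $q_S$ with $S\in\mathcal S^*$, and complete (3) with single-trip routes. This solution $y^*$ is feasible and costs $\big(B+\sum_{S\in\mathcal S^*}\omega(S)\big)/|\mathcal S^*|=\theta^*$. Hence $Z_{LP}=\theta^*$.

(i) Take $\omega=0$ and $B=1$, so that $Z_{LP}=\lambda:=1/(2^N-1)$. Every recovery solution costs at least one, and $(r_0,q_S)$ extends to a schedule of cost one. Thus $Z_P=Z_{IP}=1$.

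Let a feasible SRMP satisfy (S) and contain $\nu$ of the routes $q_S$. By Theorem 4.1, $\bar Z\le1$. Satisfying (5) with expensive primary routes alone costs at least $2^{-n}M=2$. So $\nu\ge1$ and $r_0$ has positive weight in an optimal solution, which gives $\bar c_{r_0}=0$. By (B.2), every absent $q_S$ has reduced cost at least $z$. Applying (B.3) to $y^*$ yields

$$\lambda\ \ge\ \bar Z+(1-\nu\lambda)z-z(1-\nu\lambda)=\bar Z .$$

The claim with $\theta=1/\nu$ gives $\bar Z\ge1/\nu$. Therefore $\nu=2^N-1$ and $\bar Z=\lambda$.

(ii) For an integer $L\ge0$, we have $Z_{LP}\ge L$ exactly when $g(L)\le B$. The integer $g(L)$ lies in $[0,2^NL]$, and it is zero exactly when $L\le\min_i\omega_i$. Otherwise, binary search on $B$ determines it with polynomially many evaluations of $Z_{LP}$. Finally,

$$g(L+1)-g(L)=\big|\{S\ne\emptyset:\omega(S)\le L\}\big| .$$

Counting the 0–1 solutions of a knapsack inequality is #P-hard (see Dyer and Frieze 1988). □

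**Proof of Proposition 5.3.** Let $W$ be the largest number of pairwise incompatible trips. A route covers at most one trip of such a set, so $Z_P\ge W$. The recovery rows give $Z_P\ge2|K|$. It suffices to show that $Z_{IP}\le W+2|K|$.

This is immediate if $\sum_dC^d\le W+2|K|$. Otherwise, take a feasible schedule and one recovery solution for each disruption. Shorten each of these $2|K|$ routes to its two quadruple trips, keeping its depot, and discard the other routes. A partial order whose antichains have at most $W$ elements can be partitioned into at most $W$ chains (Dilworth 1950). Hence the remaining trips form at most $W$ routes, and enough vehicles remain to operate them.

For the second statement, take $N\ge2|K|$ consecutive early trips and $N$ consecutive late trips, with $|K|$ extra trips between the two groups. The instance is feasible, and $Z_{IP}\ge2|K|$. The $N^2$ routes with one early and one late trip form $N^2(N-1)^2$ ordered disjoint pairs, each of which recovers every disruption. Give every copy of these routes weight $1/(N^2(N-1)^2)$. All trips are then covered equally, and we complete (3) with the route through all $2N$ trips. This gives $Z_{LP}\le1+|K|/(N-1)^2$. Let $N$ tend to infinity. □

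**Proof of Proposition 5.4.** Given a 3-SAT formula with $N$ variables, create consecutive layers $0,\dots,N+1$ of two simultaneous trips each. Layer $0$ consists of trips $\alpha_1,\alpha_2$. For $1\le i\le N$, the trips of layer $i$ are the two literals of variable $i$.

For each clause $k$, add a trip $\sigma_k$ before the layers, an extra trip $k$ after the layers, and a trip $\sigma_k'$ after all extra trips. Relocation times are zero, except that extra trip $k$ can be reached only from the literals of clause $k$ and can be followed only by $\sigma_k'$. Both depots have $n$ vehicles.

The following arcs cost zero: those between consecutive layers, the arc from depot $i$ to $\alpha_i$ for $i=1,2$, the arcs from the last layer to the depots, and the arcs of the depot-1 routes $(\sigma_k,\sigma_k')$. All others cost one.

A satisfying assignment gives an integer solution of cost zero. Depot 1 operates the routes $(\sigma_k,\sigma_k')$ and a route through the true literals, and depot 2 operates the complementary route.

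Conversely, consider an LP solution of cost zero. Its routes through $\alpha_1$ have total weight one, and each of them defines an assignment. A pair with positive $x^k$ consists of one of these routes that satisfies clause $k$, together with the route $(\sigma_k,\sigma_k')$. By (5) and (6), the routes through $\alpha_1$ that satisfy clause $k$ have total weight one. This holds for every $k$, so any of them with positive weight satisfies the formula.

Thus both values are zero if the formula is satisfiable, and both are positive otherwise. Any number between them decides satisfiability. □
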